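# AN OPTIMAL DISCRETIZATION FOR ROBUST CONTEXTUAL STOCHASTIC OPTIMIZATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study regret bounds for contextual stochastic optimization that are computed from a classifier's predictions. Cristian & Perakis (2024) bound the expected regret above a threshold by a weighted scenario objective plus the classifier's error $\mathcal E$. Both terms are multiplied by a factor $c_\epsilon$ that can be exponential in the dimension. We construct a discretization that removes this factor. The error term becomes $C\mathcal E^\kappa$, up to a term that can be made arbitrarily small without more data, and $C$ depends on neither the dimension nor the distribution. The bound holds for all decisions and contexts at once, and it covers linear, quadratic and discrete optimization. It is valid for every $\kappa$ below an explicit threshold $\kappa^*$. We prove that this threshold is exact: above it, every discretization needs a constant exponential in the dimension.

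## 1 INTRODUCTION

A planner who acts on a forecast often wants to know by how much the regret of a decision may exceed a tolerated level. Cristian & Perakis (2024) reduce this question to classification. They attach a subset of the feasible region to each of $N$ training scenarios, and predict which subsets contain the optimal decision. The predictions become the weights of a scenario objective $OBJ$. For bi-Lipschitz objectives and the quantile loss, their main theorem states that a fixed decision $w$ satisfies, with probability $1-\delta$,

$$\mathbb E\left[\max\{R_{\nu_x}(w)-\theta,0\}\right]\le c_\epsilon\,\alpha\left(OBJ(w)+M_1\mathcal E+\sqrt{\tfrac{\log(1/\delta)}{2N}}\right).\tag{1}$$

Here $R\le M_1$ is the regret, $\phi$ is the threshold used in $OBJ$, and $\theta=\alpha(\beta_\epsilon+\phi)$ for constants $\alpha,\beta_\epsilon$ of the objective. The number $1/c_\epsilon$ is the least probability that an optimal decision is $\epsilon$-optimal for an independent scenario.

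The factor $c_\epsilon$ is the main weakness of (1). For the cost $\|w-\nu\|$ with $\nu$ uniform on the unit ball of $\mathbb R^d$, we have $c_\epsilon\ge\epsilon^{-d}$. The bound is then empty until $N$ is of order $\epsilon^{-2d}$. The authors point out this exponential worst case and suggest studying other subsets. We determine what other subsets can achieve.

1) **A bound without $c_\epsilon$.** We give random subsets for which $OBJ$ has coefficient one and the error is $C(\mathcal E+\zeta)^\kappa$, for every $\kappa<\kappa^*$. Here $\zeta=\tilde O(\sqrt{d/K})$ for $K$ subsets, and $K$ can be chosen freely. For bi-Lipschitz objectives, at the threshold $\theta$ of (1), the coefficient is $\alpha$ and any $\kappa<1-\phi^2/(\phi+\epsilon)^2$ is allowed.

2) **A matching lower bound.** For $\kappa>\kappa^*$, any subsets and any processing of the predictions need a constant $e^{\Omega(d)}$. In particular, a bound linear in $\mathcal E$ cannot avoid an exponential constant.

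3) **A stronger bound for the original method.** With the algorithm unchanged, we make (1) uniform in $w$, so that it covers the prescribed decision. We also reduce $c_\epsilon\alpha$ to $O(\sqrt{c_\epsilon})$ in its sampling term.

## 2 RELATED WORK

**Prescriptive analytics and regret guarantees:** Bertsimas & Kallus (2020) weight scenarios according to their features. Otero & Demeulemeester (2026) give finite-sample guarantees for weights based on learned features. Mandi et al. (2026) prove generalization bounds for the CVaR of regret, and Zhao et al. (2026) calibrate regret conformally. These works do not bound conditional regret through the error of an arbitrary classifier. To our knowledge, (1) is the best existing bound of that kind.

**Learning from fixed statistics:** Gopalan et al. (2024) study which statistics of a scalar outcome suffice for a family of losses. Edmonds et al. (2020) relate non-interactive private estimation to Hilbert space factorizations. The closest lower bound is that of Dagan & Feldman (2020), who show that non-adaptive statistical queries are exponentially inefficient for large-margin classification. We borrow their idea of hiding a pair of laws with nearly equal moments by a random symmetry. Their bounds do not identify an exponent.

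**Techniques:** Combining linear programming duality with complex analysis follows Moitra & Saks (2013) and Polyanskiy et al. (2017). Shalev-Shwartz et al. (2011) use power series of an inner product to learn halfspaces. Our sampling lemma adapts the tessellation argument of Plan & Vershynin (2014). The function $m$ in Lemma A.1 is a minimum-phase filter in the sense of Bode (1945). The number $1-\kappa^*$ also occurs as the exponent of spherical locality-sensitive hashing (Andoni et al., 2015), although we use no result on hashing.

## 3 THE FRAMEWORK

A decision $w\in\mathcal P$ costs $g_\nu(w)$ in scenario $\nu\in\Xi$. Let $w^*(\nu)$ be an optimal decision, and let $R_\nu(w)=g_\nu(w)-g_\nu(w^*(\nu))$. Given features $x$, the scenario has an unknown law $D_x$. The data are i.i.d. pairs $(x^n,\nu^n)$, $n\le N$.

**Definition 1 (violation)** *For a law $D$ on $\Xi$, let $V_D^\phi(w)=\mathbb E_{\nu\sim D}(R_\nu(w)-\phi)_+$.*

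**Assumption 3.1** *The regret has the form*

$$R_\nu(w)=h(\langle a(w),b(\nu)\rangle).$$

*Here $a$ and $b$ are known measurable maps into a separable Hilbert space, with $\|a\|\le1$ and $\|b\|=1$. The function $h$ is continuous and nondecreasing on $[-1,1]$, with $h(-1)=0$. For some $d\ge1$ and every $t\in(0,1]$, the set $b(\Xi)$ contains a $t$-net of size at most $(3/t)^d$.*

The last condition is automatic if $b(\Xi)\subset\mathbb R^d$. We assume nothing about $D_x$, and $\mathcal P$ need not be convex.

**Definition 2 (critical exponent)** *Let $\tau_\phi=\max\{\tau:h(\tau)\le\phi\}$ and $s(\tau)=\frac{1+\tau}{1-\tau}$. For $0\le\phi<\theta<h(1)$, set*

$$\kappa^*(\phi,\theta)=1-\frac{s(\tau_\phi)}{s(\tau_\theta)}\in(0,1].$$

**Discretization.** Draw a degree $J\ge1$ with $\mathbb P(J=j)=1/(j(j+1))$. Then draw a centered Gaussian process $G$ on $b(\Xi)$ with covariance $\langle b,b'\rangle^J$, and put

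$$H=\{\nu:G(b(\nu))\ge0\}.\tag{2}$$

When $b(\nu)$ depends only on $w^*(\nu)$, this describes a subset of the feasible region.

**Algorithm.**

(i) Draw independent copies $H_1,\dots,H_K$ of (2).

(ii) Train any model $\hat p_k(x)$ on the labels $\mathbb 1\{\nu^n\in H_k\}$.

(iii) At a new $x$, choose weighted scenarios $Q=\sum_i\pi_i\delta_{\tilde\nu^i}$, with $\pi$ a probability vector, so that the residual $\mathcal F$ below is small.

(iv) Prescribe a minimizer $\hat w(x)$ of $OBJ(w)=V_Q^\phi(w)=\sum_i\pi_i(R_{\tilde\nu^i}(w)-\phi)_+$.

The prediction error and the observable residual are

$$\mathcal E=\frac1K\sum_k|\hat p_k(x)-D_x(H_k)|,\qquad \mathcal F=\frac1K\sum_k|\hat p_k(x)-Q(H_k)|.$$

The vector $(D_x(H_k))_k$ lies in the convex hull of the finitely many label patterns. Hence **the best fit in step (iii) has $\mathcal F\le\mathcal E$**. By Carathéodory's theorem it needs at most $K+1$ scenarios.

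## 4 THEORETICAL REGRET BOUNDS AND PRACTICAL APPLICATION

Write $\zeta=\sqrt{(d\log(3dK)+\log(2/\delta))/K}$.

**Theorem 4.1** *Under Assumption 3.1, let $0\le\phi<\theta<h(1)$ and $0<\kappa<\kappa^*(\phi,\theta)$. There is a constant $C=C(h,\phi,\theta,\kappa)$ such that, with probability at least $1-\delta$ over the subsets,*

$$V^\theta_{D_x}(w)\le OBJ(w)+C\,(\mathcal E+\mathcal F+\zeta)^\kappa\tag{3}$$

*for all $x$, all predictions, all laws $Q$ and all $w\in\mathcal P$. The same holds with $D_x$ and $Q$ exchanged. The event does not depend on $\phi,\theta,\kappa$. The following classes are covered.*

1. *Bilinear objectives. Let $g_\nu(w)=\langle\Phi(w),\Psi(\nu)\rangle$ with $\|\Phi\|\le B_1$, $\|\Psi\|\le B_2$, and put $\Gamma=2B_1B_2$. Then $h(\tau)=\Gamma\tau_+$ and*
$$\kappa^*=\frac{2\Gamma(\theta-\phi)}{(\Gamma-\phi)(\Gamma+\theta)}.$$
*If $\Psi$ takes values in $\mathbb R^m$, as for bounded linear, quadratic and integer programs, then $d=m+2$. Sums of quantile losses on $[0,1]^m$, under arbitrary constraints, have this form with $d=O(m)$.*

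2. *Sharp objectives. Let $\mathcal P\subset\mathbb R^d$, $R\le M_1$, and $\mu\|w-w^*(\nu)\|\le R_\nu(w)\le L\|w-w^*(\nu)\|$. This includes all bi-Lipschitz objectives. Put $\alpha=L/\mu$. For $\epsilon>0$ and $0<\kappa<1-\phi^2/(\phi+\epsilon)^2$, a suitable $b$ gives, without Assumption 3.1,*
$$V_{D_x}^{\alpha(\phi+\epsilon)}(w)\le\alpha\left(OBJ(w)+C(\mathcal E+\mathcal F+\zeta)^\kappa\right),\qquad C=C(M_1,\phi,\epsilon,\kappa).\tag{4}$$

The proof is in Appendix A. The left side of (4) is that of (1). At $\phi=\epsilon$, every exponent below $3/4$ is allowed.

To state the lower bound, fix arbitrary measurable subsets $H_1,\dots,H_K$. Let $A\ge1$ and $\zeta_0\in[0,1]$. Call a function $B(w,\hat p)$ an *$(A,\kappa,\zeta_0)$-certificate* if, for every law $D=D_x$, prediction vector $\hat p$ and decision $w$,

$$V_D^\theta(w)\le A\left(B(w,\hat p)+(\mathcal E+\zeta_0)^\kappa\right),\qquad B(w,\hat p)\le A\left(V_D^\phi(w)+\zeta_0^\kappa\right)\ \text{ if }\mathcal E=0.\tag{5}$$

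The second condition excludes trivial choices such as $B\equiv h(1)$. For $\kappa<\kappa^*$, Theorem 4.1 shows that $B=\inf_Q\{V_Q^\phi(w)+C\mathcal F^\kappa\}$ is a $(\max\{1,C\},\kappa,\zeta)$-certificate.

**Theorem 4.2** *Let $h$ be as in Assumption 3.1, let $0<\phi<\theta<h(1)$, and let $\kappa^*(\phi,\theta)<\kappa\le1$. Take $\mathcal P=\Xi=S^{d-1}$ with $d\ge3$, and $g_\nu(w)=h(-\langle w,\nu\rangle)$. For every $K$ and every choice of subsets, each $(A,\kappa,\zeta_0)$-certificate has*

$$A\ge c\,\min\{e^d,1/\zeta_0\}^{c},\qquad c=c(h,\phi,\theta,\kappa)>0.$$

The proof is in Appendix B. The case $h(\tau)=1+\tau$ is linear optimization. The case $h(\tau)=\Lambda\sqrt{2+2\tau}$ is Euclidean distance on a sphere of radius $\Lambda$, which is sharp with $\alpha=1$. Its critical exponent is

$$1-\frac{\phi^2(4\Lambda^2-\theta^2)}{\theta^2(4\Lambda^2-\phi^2)},$$

which tends to $1-\phi^2/\theta^2$ as $\Lambda\to\infty$. So no exponent above $1-\phi^2/(\phi+\epsilon)^2$ works in (4) for all $M_1$.

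The exponential order is also exact. Partition $\Xi$ into $K=e^{O(d)}$ cells $H_k$ on which every $R_\nu(w)$ varies by at most $\theta-\phi$. Then $B=\sum_k\hat p_k\inf_{\nu\in H_k}(R_\nu(w)-\phi)_+$ is an $(e^{O(d)},1,0)$-certificate. Thus, as $\zeta_0\to0$, **the best constant is $O(1)$ for $\kappa<\kappa^*$ and $e^{\Theta(d)}$ for $\kappa^*<\kappa\le1$.**

We now return to the original method. It uses

$$H_k^\epsilon=\{w:R_{\nu^k}(w)\le\epsilon\},\qquad OBJ_0(w)=\frac1N\sum_k\hat p_k(x)(R_{\nu^k}(w)-\phi)_+,$$

and its error is $\mathcal E_0=\frac1N\sum_k|\hat p_k(x)-\mathbb P(w^*(\nu_x)\in H_k^\epsilon)|$. The next result has the hypotheses used in the proof of (1).

**Proposition 4.3** *Suppose that $R\le M_1$, and that $R_{\nu'}(w^*(\nu))\le\epsilon$ implies $R_\nu\le\alpha(R_{\nu'}+\beta_\epsilon)$ on $\mathcal P$. Fix $x$, and suppose $\mathbb P_{\nu^1}(w^*(\nu)\in H_1^\epsilon)\ge1/c_\epsilon$ for $D_x$-almost every $\nu$. With probability at least $1-\delta$, for all $w$ and all $\phi\ge0$,*

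$$V_{D_x}^{\alpha(\beta_\epsilon+\phi)}(w)\le c_\epsilon\alpha\left(OBJ_0(w)+M_1\mathcal E_0\right)+M_1\sqrt{\frac{2c_\epsilon\log(2/\delta)}{N}}.$$

The proof is in Appendix C. The sampling term of (1) corresponds to the normalization $M_1\le1$.

**Quality of the decision.** Let $0\le\phi'<\phi<\theta$ and $\kappa<\min\{\kappa^*(\phi',\phi),\kappa^*(\phi,\theta)\}$. Apply (3), then the optimality of $\hat w$, then the exchanged form of (3). With the best fit this gives

$$V^\theta_{D_x}(\hat w(x))\le\inf_wV^{\phi'}_{D_x}(w)+C(\mathcal E+\zeta)^\kappa.$$

**Choosing $K$.** Drawing subsets uses no data. If $\mathcal E=O(N^{-\gamma})$, then $K=\tilde O(dN^{2\gamma})$ gives error $O(N^{-\gamma\kappa})$.

**Choosing the scenarios.** We do not claim that the best fit over all of $\Xi$ can be found efficiently. Restricted to the training scenarios, step (iii) is a linear program, and (3) holds with its observed residual. Suppose $D_x$ has density $f$ with respect to the marginal law of $\nu$. Then this residual satisfies

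$$\mathbb E\mathcal F\le\mathbb E\mathcal E+2\sqrt{\mathbb Ef(\nu^1)^2/N}.$$

To see this, take $\pi_n\propto f(\nu^n)$, with any weights if all these values vanish. Then $|Q(H)-D_x(H)|$ is at most

$$\Big|1-\tfrac1N\sum_nf(\nu^n)\Big|+\Big|\tfrac1N\sum_nf(\nu^n)\mathbb 1_H(\nu^n)-D_x(H)\Big|,$$

and each term has mean at most $\sqrt{\mathbb Ef(\nu^1)^2/N}$.

## 5 CONCLUSIONS

Changing the subsets removes $c_\epsilon$ from the regret bound. The price is a power of the prediction error, and we determined the critical power exactly. The errors $\mathcal E$ and $\mathcal E_0$ refer to different labels, and Proposition 4.3 can be the better bound when $c_\epsilon$ is small. We have not optimized $C$, which may be large when $\theta$ is close to $\phi$, and we report no experiments. The endpoint $\kappa=\kappa^*$ remains open. The lower bound does not address subsets that vary with the context.

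## A PROOF OF THEOREM 4.1

Write $\ell_\phi=(h-\phi)_+$. For laws $D,Q$, put

$$\mathrm{disc}_K(D,Q)=\frac1K\sum_k|D(H_k)-Q(H_k)|,\qquad \mathrm{disc}(D,Q)=\mathbb E_H|D(H)-Q(H)|.$$

We first construct a power series with small coefficients that nearly fits between $\ell_\theta$ and $\ell_\phi$. We then show that the subsets control all moments of $\langle a,b(\nu)\rangle$.

**Lemma A.1** *Let $-1<\tau_0<\tau_1<1$, $0<r<1$, $\gamma>0$ and $\rho=s(r\tau_0)/s(r\tau_1)$. Let $f\ge0$ be continuous on $[-1,1]$ and zero on $[-1,\tau_1]$. There are $C,\Delta_0>0$ such that, for each $\Delta\in(0,\Delta_0]$, some real series $\psi(\tau)=\sum_{j\ge0}\psi_j\tau^j$ satisfies*

- *$\psi\ge0$ and $|\psi-f|\le\gamma$ on $[-1,1]$;*
- *$\psi\le C\Delta^{1-\rho}$ on $[-1,\tau_0]$;*
- *$|\psi_j|\le C\Delta^{-\rho}r^j$ for all $j$.*

**Proof:** The map $y(\tau)=\log s(r\tau)$ sends the disc $|\tau|<1/r$ onto the strip $|\operatorname{Im}y|<\pi/2$. Put $y_i=y(\tau_i)$ and $T=y_1-y_0=\log(1/\rho)$.

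By approximating $\sqrt f$, choose a real $u\in C_c^\infty(\mathbb R)$, supported in $[y_1,\infty)$, with $|u(y(\tau))^2-f(\tau)|\le\gamma/2$ on $[-1,1]$. Then $v(y)=u(y+T)$ is supported in $[y_0,\infty)$. Integration by parts shows that $\hat v(p)=\int v(y)e^{-py}dy$ satisfies

$$|\hat v(p)|\le Ce^{-y_0\operatorname{Re}p}/(1+|p|^2)\qquad(\operatorname{Re}p\ge0).\tag{6}$$

Write $\Delta=e^{-\pi\lambda}$, and define

$$m(p)=\exp\left(-\int_{\rho\lambda}^{\lambda}\arctan(p/t)\,dt\right).$$

On $\operatorname{Re}p>0$, the function $\arctan p$ is analytic with real part in $(0,\pi/2)$. At $p=i\xi$, that real part has boundary value $0$ for $|\xi|<1$ and $\pi/2$ for $|\xi|>1$. The singularities at $\pm i$ are logarithmic, so $m$ extends continuously to $\operatorname{Re}p\ge0$. Therefore $|m|\le1$, and

$$|m(i\xi)|=\exp\left(-\tfrac\pi2\big(\min\{|\xi|,\lambda\}-\rho\lambda\big)_+\right).\tag{7}$$

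Since $\arctan z=z+O(z^3)$, we also have $m(i\xi)\to e^{-i\xi T}$ for each fixed $\xi$ as $\lambda\to\infty$.

Consider the entire function

$$U(y)=\frac1{2\pi}\int_{-\lambda}^{\lambda}m(i\xi)\hat v(i\xi)e^{i\xi y}\,d\xi.$$

It is real on $\mathbb R$ by conjugate symmetry, and it has three further properties.

(a) As $\lambda\to\infty$, dominated convergence and Fourier inversion give $U(y)\to v(y-T)=u(y)$, uniformly on $\mathbb R$.

(b) Let $y\le y_0$. The same integral over all of $\mathbb R$ vanishes, because (6) allows us to close the contour in the right half-plane. So $|U(y)|$ is bounded by the contribution of $|\xi|>\lambda$. By (7), this is at most $Ce^{-\pi(1-\rho)\lambda/2}$.

(c) By (7), $|m(i\xi)|e^{\pi|\xi|/2}\le e^{\pi\rho\lambda/2}$ for $|\xi|\le\lambda$. Hence $|U|\le Ce^{\pi\rho\lambda/2}$ on the strip.

Set $\psi(\tau)=U(y(\tau))^2$. The first claim follows from (a) for small $\Delta$, and the second from (b). The third follows from (c) and Cauchy's estimate on $|\tau|<1/r$. ∎

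**Lemma A.2** *Suppose $\mathrm{disc}(D,Q)\le\Delta$, where $0<\Delta\le1/e$. For $\|a\|\le1$ and $j\ge1$,*

$$\left|\int\langle a,b(\nu)\rangle^j\,d(D-Q)\right|\le Cj^2\Delta\sqrt{\log(1/\Delta)},$$

*with $C$ absolute.*

**Proof:** Let $\sigma=D-Q$, and condition on $J=j$. Realize $G(b)$ as $Z(b^{\otimes j})$, where $Z$ is an isonormal Gaussian process on the $j$-th tensor power. The variable $Y=Z(a^{\otimes j})$ has variance at most one. Gaussian regression gives

$$\mathbb E[Y\mathbb 1\{G(b)\ge0\}]=\langle a,b\rangle^j/\sqrt{2\pi}.$$

By Fubini's theorem, the integral in the lemma equals $\sqrt{2\pi}\,\mathbb E[Y\sigma(H)\mid J=j]$.

We have $|\sigma(H)|\le1$ and $\mathbb E[|\sigma(H)|\mid J=j]\le j(j+1)\Delta$. Splitting at $|Y|=T$ bounds the expectation in absolute value by $Tj(j+1)\Delta+e^{-T^2/2}$. Take $T=\sqrt{2\log(1/\Delta)}$. ∎

**Lemma A.3** *With probability at least $1-\delta$, all laws $D,Q$ satisfy $\mathrm{disc}(D,Q)\le\mathrm{disc}_K(D,Q)+C_0\zeta$, with $C_0$ absolute.*

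**Proof:** Put $t=1/(dK^2)$. Partition $\Xi$ into $n\le(3/t)^d$ cells $S_i$, with representatives $\nu_i$, so that $\|b(\nu)-b(\nu_i)\|\le t$ on $S_i$. Then $\log n\le2d\log(3dK)$. Say that $H$ *cuts* $S_i$ if $\mathbb 1_H$ is not identically $\mathbb 1_H(\nu_i)$ on $S_i$.

Given $J=j$, we have

$$\mathbb E(G(b)-G(b'))^2=2(1-\langle b,b'\rangle^j)\le j\|b-b'\|^2.$$

Dudley's entropy bound provides a continuous version of $G$, which we use throughout. It also gives

$$\mathbb E\sup_{\nu\in S_i}|G(b(\nu))-G(b(\nu_i))|\le C\sqrt j\int_0^{2t}\sqrt{d\log(6/z)}\,dz\le C\sqrt{jdt}.$$

For any $z>0$, a cut requires either $|G(b(\nu_i))|\le z$ or that this supremum exceeds $z$. Its probability is thus at most $z+C\sqrt{jdt}/z$. Take $z=(jdt)^{1/4}$. Since $\mathbb EJ^{1/4}<\infty$, each cell is cut with probability at most $C/\sqrt K$.

By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ each cell is cut by at most a fraction $C\zeta$ of the $H_k$. Moving the mass of each $S_i$ to $\nu_i$ changes $D(H)$ by at most $\sum_iD(S_i)\mathbb 1\{H\text{ cuts }S_i\}$, and likewise for $Q$. It therefore changes both discrepancies by at most $C\zeta$.

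It remains to bound $W=\sup(\mathrm{disc}-\mathrm{disc}_K)$ over pairs of laws on the representatives. Let $\varepsilon_k$ be independent random signs. Symmetrization, contraction and Massart's finite class bound give

$$\mathbb EW\le2\,\mathbb E\max_{i,l}\frac1K\sum_k\varepsilon_k\big(\mathbb 1_{H_k}(\nu_i)-\mathbb 1_{H_k}(\nu_l)\big)\le4\sqrt{\frac{\log n}{K}}.$$

Here we used that a linear function of $(D,Q)$ is maximized at point masses. Changing one $H_k$ changes $W$ by at most $1/K$. McDiarmid's inequality gives $W\le C\zeta$ with probability $1-\delta/2$. ∎

**Proof of (3):** Work on the event of Lemma A.3. Since $\mathrm{disc}_K(D_x,Q)\le\mathcal E+\mathcal F$, we have

$$\mathrm{disc}(D_x,Q)\le\Delta:=\mathcal E+\mathcal F+C_0\zeta.$$

By continuity, choose $\tau_\phi<\tau_0<\tau_1<\tau_\theta$ and $r<1$ so that $\rho=s(r\tau_0)/s(r\tau_1)$ satisfies $1-\rho>\kappa$. Put $2\gamma=h(\tau_0)-\phi\in(0,\theta-\phi]$. Then $\ell_\phi-\ell_\theta\ge2\gamma$ on $[\tau_0,1]$.

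Let $\chi:[-1,1]\to[0,1]$ be continuous, zero on $[-1,\tau_1]$ and one on $[\tau_\theta,1]$. Apply Lemma A.1 to $f=\ell_\theta+\gamma\chi$. We may assume $\Delta\le\min\{\Delta_0,1/e\}$, since otherwise (3) follows from $V\le h(1)$ by enlarging $C$.

On $[\tau_\theta,1]$ we have $\psi\ge f-\gamma=\ell_\theta$, and elsewhere $\psi\ge0=\ell_\theta$. On $[\tau_0,1]$ we have $\psi\le\ell_\theta+2\gamma\le\ell_\phi$. Consequently

$$\ell_\theta\le\psi\le\ell_\phi+C\Delta^{1-\rho}\quad\text{on }[-1,1].$$

Fix any $w$, and write $\tau=\langle a(w),b(\nu)\rangle$. By Lemma A.2,

$$\begin{aligned}V^\theta_{D_x}(w)&\le\int\psi(\tau)\,dQ+\sum_{j\ge1}\psi_j\int\tau^j\,d(D_x-Q)\\&\le V_Q^\phi(w)+C\Delta^{1-\rho}+C\Delta^{1-\rho}\sqrt{\log(1/\Delta)}\sum_{j\ge1}j^2r^j.\end{aligned}$$

Since $1-\rho>\kappa$, this proves (3). The argument is symmetric in $D_x$ and $Q$.

**1. Bilinear objectives.** Let $g^*_\nu=g_\nu(w^*(\nu))$, and take

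$$a(w)=\tfrac1{\sqrt2}\left(\tfrac{\Phi(w)}{B_1},-1,0\right),\qquad b(\nu)=\tfrac1{\sqrt2}\left(\tfrac{\Psi(\nu)}{B_2},\tfrac{g_\nu^*}{B_1B_2},\xi_\nu\right),$$

where $\xi_\nu\ge0$ makes $\|b\|=1$. Then $\langle a,b\rangle=R/\Gamma$ and $\tau_\phi=\phi/\Gamma$, which gives the stated $\kappa^*$.

For quantile losses, use $(\nu_i-w_i)_+=\int_0^1\mathbb 1\{t\ge w_i\}\mathbb 1\{t<\nu_i\}\,dt$ and the symmetric identity. We may thus take $\Psi(\nu)=(\mathbb 1_{[0,\nu_i)},\mathbb 1_{[\nu_i,1]})_{i\le m}$ in $L^2$, with $B_2=\sqrt m$. It satisfies

$$\|\Psi(\nu)-\Psi(\nu')\|^2/m\le2\|\nu-\nu'\|_\infty.$$

Covering the last two coordinates of $b$ separately gives $t$-nets of size $(C/t^2)^m(C/t)^2$. So $d=O(m)$.

**2. Sharp objectives.** Put $\tilde R_\nu(w)=\mu\|w-w^*(\nu)\|$, so that $\tilde R\le R\le\alpha\tilde R$. Take $\Lambda>\max\{2M_1,\phi+\epsilon\}$. Let $\Phi$ be the unit-norm feature map of the kernel $\exp(-\mu^2\|w-w'\|^2/\Lambda^2)$, and set $a(w)=-\Phi(w)$ and $b(\nu)=\Phi(w^*(\nu))$.

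Then $\tilde R=h(\langle a,b\rangle)$, where $h(\tau)=\Lambda\sqrt{-\log(-\tau)}$ for $\tau\le-1/e$ and $h=\Lambda$ otherwise. The set $\mathcal P$ lies in a ball of radius $M_1/\mu$, and $\Phi$ is $(\mu/M_1)$-Lipschitz. So the net condition holds with the dimension $d$ of $w$. Moreover,

$$\kappa^*(\phi,\phi+\epsilon)=1-\frac{\tanh(\phi^2/2\Lambda^2)}{\tanh((\phi+\epsilon)^2/2\Lambda^2)}\longrightarrow1-\frac{\phi^2}{(\phi+\epsilon)^2}\qquad(\Lambda\to\infty).$$

Fix $\Lambda$ with $\kappa^*>\kappa$, and apply (3) to $\tilde R$. Then (4) follows from

$$(R-\alpha(\phi+\epsilon))_+\le\alpha(\tilde R-\phi-\epsilon)_+,\qquad(\tilde R-\phi)_+\le(R-\phi)_+.\qquad∎$$

## B PROOF OF THEOREM 4.2

Let $P_j$ be the Gegenbauer polynomials for $S^{d-1}$, normalized by $P_j(1)=1$. We use two classical facts (Müller, 1966).

- *Funk–Hecke formula.* The average of a degree-$j$ spherical harmonic over $\{\nu:\langle\nu,u\rangle=\tau\}$ is $P_j(\tau)$ times its value at $u$.
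- *Laplace's formula.* We have $P_j(\tau)=\mathbb E(\tau+iY\sqrt{1-\tau^2})^j$, where $Y$ is a coordinate of a uniform point on $S^{d-2}$. In particular, $|P_j|\le1$ on $[-1,1]$.

We also use the spherical cap bound $\mathbb P(|Y|>y)\le2e^{-(d-1)y^2/2}$.

**Lemma B.1** *Let $\kappa_1>\kappa^*$. There is $c_1\in(0,1)$, independent of $d$, such that for every $\Delta\in[e^{-c_1d},c_1]$ some laws $p,q$ on $[-1,1]$ satisfy*

$$\sup_{j\ge1}\left|\int P_j\,d(p-q)\right|\le\Delta,\qquad\int\ell_\theta\,dp\ge\Delta^{-c_1}\int\ell_\phi\,dq+\Delta^{\kappa_1}.$$

**Proof:** Since $\phi>0$, we have $\tau_\phi>-1$. Choose $\tau_\theta<\tau_2<\tau_3<r<1$, with $r>|\tau_\phi|$, such that

$$s_0=s(\tau_\phi/r),\qquad s_2=s(\tau_2/r),\qquad s_3=s(\tau_3/r),\qquad\rho=s_0/s_3$$

satisfy $1-\rho<\kappa_1$. Note that $\ell_\theta(\tau_2)>0$. Put $\eta=\Delta^{\kappa_1}$, and suppose that no such pair $p,q$ exists.

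*Step 1: duality.* For a finitely supported real sequence $\lambda=(\lambda_j)_{j\ge1}$, let $\psi_\lambda=\sum_j\lambda_jP_j$. Consider

$$\int(\ell_\theta-\psi_\lambda)\,dp+\int(\psi_\lambda-\Delta^{-c_1}\ell_\phi)\,dq+\Delta\|\lambda\|_1.$$

Its infimum over $\lambda$ is $\int\ell_\theta\,dp-\Delta^{-c_1}\int\ell_\phi\,dq$ when the moment constraints hold, and $-\infty$ otherwise. It is convex in $\lambda$, and affine and continuous on the weakly compact set of pairs $(p,q)$. By the minimax theorem, some $\lambda$ satisfies

$$\max(\ell_\theta-\psi_\lambda)+\max(\psi_\lambda-\Delta^{-c_1}\ell_\phi)+\Delta\|\lambda\|_1<\eta.$$

Call the first maximum $\lambda_0$, and put $\psi=\lambda_0+\psi_\lambda$. Evaluation at $-1$ shows that the sum of the two maxima is nonnegative. Hence $\|\lambda\|_1\le\eta/\Delta$, and

$$\ell_\theta\le\psi\le\Delta^{-c_1}\ell_\phi+\eta.$$

Since $|\psi(-1)|\le\eta$, we get $\sum_{j\ge0}|\lambda_j|\le3\eta/\Delta$.

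*Step 2: an analytic approximation.* Put $y_0=(1-r)/2$, and define on the open unit disc

$$\tilde\psi(z)=\mathbb E\Big[\mathbb 1\{|Y|\le y_0\}\sum_{j\ge0}\lambda_j\big(z+iY\sqrt{1-z^2}\big)^j\Big].$$

For $|z|\le r$ and $|Y|\le y_0$, the number being raised to the power $j$ has modulus at most $r+\sqrt2y_0\le1$.

Take $c_1\le y_0^2/4$. Then $\mathbb P(|Y|>y_0)\le2\Delta$, so Laplace's formula gives $|\tilde\psi-\psi|\le6\eta$ on $[-r,r]$. With $A_1=(h(1)+7)\Delta^{-c_1}$, we obtain

$$|\tilde\psi|\le A_1\ \text{on }[-r,r],\qquad|\tilde\psi|\le7\eta/\Delta\ \text{on }|z|\le r,\qquad|\tilde\psi|\le7\eta\ \text{on }[-r,\tau_\phi].\tag{8}$$

We also have $|\tilde\psi(\tau_2)|\ge\ell_\theta(\tau_2)-6\eta$.

*Step 3: harmonic measure.* For $\operatorname{Re}t>0$, let

$$S(t)=\sqrt{\frac{s_3^2+s_0^2t^2}{1+t^2}},\qquad F(t)=\tilde\psi\left(r\,\frac{S(t)-1}{S(t)+1}\right).$$

The radicand avoids $(-\infty,0]$. So $\operatorname{Re}S>0$, and $F$ is bounded and analytic. On the boundary $t=iy$, the bounds (8) apply as follows.

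| Range | $S(iy)$ | Bound on $\lvert F\rvert$ |
|---|---|---|
| $\lvert y\rvert<1$ | in $[s_3,\infty)$ | $A_1$ |
| $1<\lvert y\rvert<1/\rho$ | purely imaginary | $7\eta/\Delta$ |
| $\lvert y\rvert>1/\rho$ | in $(0,s_0)$ | $7\eta$ |

At $t_2=\sqrt{(s_3^2-s_2^2)/(s_2^2-s_0^2)}$ we have $F(t_2)=\tilde\psi(\tau_2)$. Seen from $t_2$, the sets $\{|y|>1\}$ and $\{|y|>1/\rho\}$ have harmonic measures

$$\omega=\tfrac2\pi\arctan t_2,\qquad\omega'=\tfrac2\pi\arctan(\rho t_2).$$

Concavity of $\arctan$ gives $\omega'\ge\rho\omega$. The Poisson inequality for $\log|F|$ now yields

$$\ell_\theta(\tau_2)-6\eta\le A_1^{1-\omega}(7\eta/\Delta)^{\omega-\omega'}(7\eta)^{\omega'}\le7(h(1)+7)\,\Delta^{\omega(\kappa_1-1+\rho)-c_1}.$$

Take $c_1\le\omega(\kappa_1-1+\rho)/2$. As $\Delta\to0$, the right side tends to zero, uniformly in $d$ and in such $c_1$. The left side tends to $\ell_\theta(\tau_2)>0$. Since $\Delta\le c_1$, a small enough $c_1$ gives a contradiction. ∎

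**Proof of Theorem 4.2:** Fix $\kappa_1\in(\kappa^*,\kappa)$, and put $\Delta=\max\{e^{-c_1d},\zeta_0\}$. Then $1/\Delta\ge\min\{e^d,1/\zeta_0\}^{c_1}$. If $\Delta>c_1$, the theorem follows from $A\ge1$ for any $c\le c_1$. Otherwise, take $p,q$ from Lemma B.1.

For $u\in S^{d-1}$, define $D_u$ by drawing $\tau\sim p$ and then drawing $\nu$ uniformly subject to $\langle\nu,u\rangle=\tau$. Define $Q_u$ from $q$ in the same way. For every $u$,

$$V^\theta_{D_u}(-u)\ge\Delta^{-c_1}V^\phi_{Q_u}(-u)+\Delta^{\kappa_1}.\tag{9}$$

Consider the operator that sends $f$ to the function $u\mapsto\int f\,d(D_u-Q_u)$. By the Funk–Hecke formula, it is diagonal in spherical harmonics, with eigenvalues $\int P_j\,d(p-q)$. Its norm on $L^2$ of the uniform law is therefore at most $\Delta$. So $\mathbb E_u|D_u(H_k)-Q_u(H_k)|\le\Delta$ for each $k$, and some $u$ has $\mathrm{disc}_K(D_u,Q_u)\le\Delta$.

Take $\hat p_k=Q_u(H_k)$. These predictions have error zero under $Q_u$ and error at most $\Delta$ under $D_u$. Apply the first part of (5) to $D_u$ and the second to $Q_u$. This gives

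$$V^\theta_{D_u}(-u)\le A^2V^\phi_{Q_u}(-u)+3A^2\Delta^\kappa.$$

Comparing with (9), we find $A^2\ge\min\{\Delta^{-c_1},\Delta^{-(\kappa-\kappa_1)}/3\}$, which proves the theorem. ∎

## C PROOF OF PROPOSITION 4.3

**Proof:** Write $c=c_\epsilon$ and $\theta=\alpha(\beta_\epsilon+\phi)$. Let $\hat m(\nu)=\frac1N\sum_k\mathbb 1\{w^*(\nu)\in H_k^\epsilon\}$.

Whenever $w^*(\nu)\in H_k^\epsilon$, the hypothesis gives $(R_\nu(w)-\theta)_+\le\alpha(R_{\nu^k}(w)-\phi)_+$. Averaging over $k$ and over $\nu\sim D_x$, we get

$$\mathbb E_\nu\left[\hat m(\nu)(R_\nu(w)-\theta)_+\right]\le\alpha\left(OBJ_0(w)+M_1\mathcal E_0\right).$$

Since $1\le c\hat m+(1-c\hat m)_+$, it follows that

$$V_{D_x}^\theta(w)\le c\alpha\left(OBJ_0(w)+M_1\mathcal E_0\right)+M_1Z,\qquad Z=\mathbb E_\nu(1-c\hat m(\nu))_+.$$

The variable $Z$ depends on neither $w$ nor $\phi$.

For almost every fixed $\nu$, the variable $N\hat m(\nu)$ is binomial with success probability at least $1/c$. So for $t>0$,

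$$\mathbb Ee^{t(1-c\hat m(\nu))}\le\exp\left(t+\tfrac Nc\big(e^{-tc/N}-1\big)\right)\le e^{t^2c/(2N)}.$$

Jensen's inequality and $e^{z_+}\le1+e^z$ give $\mathbb Ee^{tZ}\le2e^{t^2c/(2N)}$. Hence $\mathbb P(Z>z)\le2e^{-Nz^2/(2c)}$. Take $z=\sqrt{2c\log(2/\delta)/N}$. ∎
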